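# SAMPLING NOISE ACTS AS A TEMPERATURE: AN EXACT CONVERGENCE CRITERION FOR SAMPLED DOUBLE DISTRIBUTIONAL VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy distributional control can fail to converge when optimal actions have different return laws. Double distributional value iteration (DDVI) avoids this by evaluating a cooled softmax of auxiliary Q-learning values. Its known almost-sure guarantee assumes that the value error is negligible relative to the temperature. We replace this assumption by a necessary and sufficient condition on the schedules. Let $\alpha_t$ and $\beta_t$ be the main and auxiliary stepsizes, let $m_t=\min(\alpha_t,\beta_t)$, and let $\lambda_t\ge0$ be the temperature. For regular stepsizes and stable visit frequencies, the condition is that $\lambda_t/\sqrt{\beta_t}$ has a limit $\kappa\in[0,\infty]$ and that $\sum_t m_t\exp(-c(\lambda_t^2+\beta_t)/m_t)<\infty$ for all $c>0$. When it holds, the iterates converge almost surely in maximal 1-Wasserstein distance to the return law of an explicit optimal policy $\pi^\kappa$. The case $\kappa=0$ also needs a condition on noiseless ties. When it fails and $\liminf t\alpha_t>0$, the iterates almost surely do not converge on a fixed two-state MDP. The limit policy is uniform over optimal actions in every MDP exactly when $\kappa=\infty$. In particular, a sufficiently slow main update converges even at zero temperature, where the reference policy may never settle.

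## 1 INTRODUCTION

Distributional reinforcement learning estimates the whole law of the discounted return (Bellemare et al., 2017; 2023). In control, optimal actions may share a mean without sharing a law. A greedy rule then chooses among them according to estimation noise, and the learned laws can oscillate forever.

Anonymous (2026) introduced DDVI to remove this oscillation. An auxiliary estimator produces Q-learning values $q_t$, and a main estimator evaluates their softmax at temperature $\lambda_t$. Theorem 2 of that paper proves almost-sure convergence to the return law of $\pi^*$, the uniform policy over optimal actions, under the matching condition

$$\lambda_t>0,\qquad \lambda_t\to0,\qquad \|q_t-Q^*\|_\infty/\lambda_t\to0\quad\text{almost surely.}\tag{M}$$

Its Corollary 1 verifies (M) for $\beta_t=h/(t+t_0)$ and $\lambda_t=(t+1)^{-p}$ with $0<p<1/2$. The paper leaves open whether (M) is needed and what happens under faster cooling.

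We answer both questions. Condition (M) makes the reference policy converge, but the main estimator only needs its time averages to converge. The value error fluctuates at scale $\sqrt{\beta_t}$ and decorrelates in about $1/\beta_t$ steps, while the main estimator averages over about $1/\alpha_t$ steps. If the second window is long enough, the fluctuations themselves split the ties in fixed proportions. The effective temperature is therefore $\sqrt{\lambda_t^2+\beta_t}$.

The proof couples the rescaled Q-learning error, along the whole sample path, to a diffusion with piecewise linear drift. Gaussian concentration controls the policy averages on every late window. A matching lower bound on long excursions gives the converse.

We make three contributions.

1. For arbitrary Robbins–Monro stepsizes and adaptive sampling, we show that (M) only needs to hold on average (Theorem 1). This contains the earlier theorem.
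2. For prescribed schedules, we give an exact convergence criterion and identify the limit (Theorem 2, our main result). The temperature may be any nonincreasing sequence tending to zero, including $\lambda_t\equiv0$.
3. We derive the phase diagram for power laws. With $\alpha_t\propto t^{-b'}$, $\beta_t\propto t^{-b}$ and $\lambda_t\propto t^{-p}$, the criterion holds exactly when $p<b/2$ or $b'>b$.

## 2 RELATED WORK

**Distributional control.** Rowland et al. (2018) prove convergence of categorical Q-learning when the optimal policy is unique. Bringas Miranda et al. (2026) prove convergence of moment value iteration under the same hypothesis and give counterexamples with ties. Jhaveri et al. (2025) approximate the return law of $\pi^*$ using two decoupled entropy temperatures.

**Fluctuations of Q-learning.** Qu & Wierman (2020) supply the error bound previously used to verify (M). For constant stepsizes, Zhang et al. (2024) establish a limit for the rescaled stationary error of nonsmooth contractive recursions; see also Zhang & Xie (2026). We use the same square-root scaling, but need an almost-sure statement with decreasing steps. Berger (1997) gives such invariance principles for recursions from linear filtering, and Lamberton & Pagès (2002) study almost-sure ergodic averages of decreasing-step schemes.

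**Averaging and cooling.** Separating timescales is a standard device (Borkar, 1997). The usual ODE argument does not determine the limit here, because the greedy policy is discontinuous exactly at $Q^*$. Our Lemmas 1 and 2 adapt the equivalence between convergence and vanishing weighted noise averages (Wang et al., 1997). Our series test resembles in form the criterion of Hajek (1988) for simulated annealing.

The closest work is Anonymous (2026). We analyze its algorithm unchanged, except that we allow zero temperature. We also reuse its contraction argument and its martingale estimate for distribution functions.

## 3 ALGORITHM

### 3.1 Preliminaries

Consider a finite MDP with pairs $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$, transition kernel $P$, reward laws $P^R_x$ on $[0,1]$, and discount $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$, $V^*(s)=\max_aQ^*(s,a)$ and $\mathcal A^*(s)=\arg\max_aQ^*(s,a)$.

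On vectors, $\|\cdot\|$ is the maximum norm. For a signed measure $\zeta$ of mass zero on $[0,H]$, put $\|\zeta\|=\int_0^H|\zeta([0,z])|\,dz$, and take the maximum over $x$ for families. Thus $\|\eta-\eta'\|=\overline W_1(\eta,\eta')$ for $\eta,\eta'\in\Delta([0,H])^{\mathcal X}$. Convergence of return laws always refers to this distance.

Let $\Phi_r$ be the push-forward by $z\mapsto r+\gamma z$, so that $\|\Phi_r\zeta\|=\gamma\|\zeta\|$. For a policy $\pi$, write

$$(\pi\eta)(s)=\sum_a\pi(a\mid s)\eta(s,a),\qquad(\mathcal T^\pi\eta)(x)=\mathbb E\big[\Phi_R(\pi\eta)(S')\mid x\big].$$

The return law $\eta^\pi$ is the fixed point of $\mathcal T^\pi$.

The softmax $\operatorname{sm}_\lambda(q)$ has weights proportional to $e^{q(a)/\lambda}$. We extend it by continuity in $\lambda$: it is uniform on the maximizers at $\lambda=0$ and uniform on all entries at $\lambda=\infty$.

### 3.2 Double Distributional Value Iteration

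The auxiliary laws of DDVI affect the main estimator only through their means, so we record only the means. Start from any $q_0\in[0,H]^{\mathcal X}$ and $\eta_0\in\Delta([0,H])^{\mathcal X}$. At time $t$, visit $X_t$, observe $(R_t,S_t')$, and set

$$
\begin{aligned}
q_{t+1}(x)&=(1-\beta_t(x))q_t(x)+\beta_t(x)\big(R_t+\gamma\max_aq_t(S_t',a)\big),\\
\pi_t(\cdot\mid s)&=\operatorname{sm}_{\lambda_t}(\hat q_t(s,\cdot)),\qquad A_t'\sim\pi_t(\cdot\mid S_t'),\\
\eta_{t+1}(x)&=(1-\alpha_t(x))\eta_t(x)+\alpha_t(x)\Phi_{R_t}\eta_t(S_t',A_t').
\end{aligned}
$$

The stepsizes lie in $[0,1]$ and vanish for $x\ne X_t$. Anonymous (2026) uses $\hat q_t=q_{t+1}$ in its pseudocode and $\hat q_t=q_t$ in its proof. Our results hold for both.

## 4 THEORETICAL ANALYSIS

Section 4.1 keeps the generality of the earlier theorem. Section 4.2 gives the exact criterion. The proofs are in Appendices A–C.

### 4.1 Analysis for arbitrary stepsizes

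**Assumption 1 (Sampling).** *The history $\mathcal F_t$ contains all earlier samples, the current iterates, $X_t$, and the current stepsizes and temperature. Given $\mathcal F_t$, $(R_t,S_t')\sim P^R_{X_t}\otimes P_{X_t}$. Given also this sample, $A_t'\sim\pi_t(\cdot\mid S_t')$.*

**Assumption 2 (Stepsizes).** *Almost surely, for each $x$, both $\alpha_t(x)$ and $\beta_t(x)$ have infinite sum and finite sum of squares.*

For a sequence $g=(g_t)$, define its running average at $x$ by

$$\operatorname{Av}^x_0g=0,\qquad \operatorname{Av}^x_{t+1}g=(1-\alpha_t(x))\operatorname{Av}^x_tg+\alpha_t(x)g_t.$$

**Theorem 1 (Matching on average).** *Let Assumptions 1 and 2 hold, and put $g_t=\min\{1,\|\hat q_t-Q^*\|/\lambda_t\}$. Suppose that almost surely $0<\lambda_t\to0$ and $\operatorname{Av}^x_tg\to0$ for every $x$. Then $\eta_t\to\eta^{\pi^*}$ almost surely.*

Condition (M) is the special case $g_t\to0$.

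### 4.2 Analysis for prescribed schedules

**Assumption 3 (Schedules and visits).**

1. *The stepsizes are $\alpha_t(x)=\alpha_t1\{X_t=x\}$ and $\beta_t(x)=\beta_t1\{X_t=x\}$, with deterministic $\alpha_t,\beta_t\in(0,1]$. For some $h,t_0>0$ and $b\in(1/2,1]$,*
$$\beta_t=h(t+t_0)^{-b},\qquad \alpha_{t+1}/\alpha_t=1+O(1/t),\qquad\sum\alpha_t=\infty,\qquad\sum\alpha_t^2<\infty.$$
2. *The temperature $\lambda_t\ge0$ is deterministic, eventually nonincreasing, and tends to zero.*
3. *There are constants $\mu_x>0$ and $\theta\in(1/2,b)$ such that, almost surely, each $x$ is visited $\mu_xt+O(t^\theta)$ times before time $t$.*
4. *If $b=1$, then $h(1-\gamma)\min_x\mu_x>1/2$.*

Summing over dyadic intervals shows that Assumption 3 implies Assumption 2. Item 3 holds for cyclic sweeps. By the law of the iterated logarithm, it also holds for i.i.d. sampling with full support and for any irreducible state–action chain. Item 4 is weaker than the requirement $h(1-\gamma)\min_x\mu_x\ge4$ of Qu & Wierman (2020, Theorem 7).

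**The limit policies.** Let $\sigma_x^2=\operatorname{Var}(R+\gamma V^*(S')\mid x)$, and call $x$ *noisy* if $\sigma_x>0$. Put $\omega=1/(2h)$ if $b=1$ and $\omega=0$ otherwise. Define $\Sigma=\operatorname{diag}(\sigma_x\sqrt{\mu_x})$ and

$$(My)(s)=\max_{a\in\mathcal A^*(s)}y(s,a),\qquad F(y)(x)=\mu_x\big(\gamma(PMy)(x)-y(x)\big)+\omega y(x).$$

Let $B$ be a standard Brownian motion in $\mathbb R^{\mathcal X}$. By Lemma 4, the diffusion

$$dY_u=F(Y_u)\,du+\Sigma\,dB_u,\qquad Y_0=0,\tag{1}$$

has a unique invariant law with finite mean. Let $\bar Y$ have this law. For $\kappa\in[0,\infty]$, define a policy supported on $\mathcal A^*(s)$ by

$$\pi^\kappa(\cdot\mid s)=\mathbb E\,\operatorname{sm}_\kappa\big((\bar Y(s,a))_{a\in\mathcal A^*(s)}\big).$$

Each $\pi^\kappa$ is optimal, $\pi^\infty=\pi^*$, and $\kappa\mapsto\pi^\kappa$ is continuous by dominated convergence. The following condition is used only when $\kappa=0$.

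**(T)** *At each state $s$, the optimal actions that are not noisy all have the same law $\eta^{\pi^0}(s,a)$.*

It holds if each state has at most one such action, or if these actions are copies of each other, as at a terminal state. It also holds in every deterministic MDP.

With $m_t=\min(\alpha_t,\beta_t)$, the criterion consists of two conditions:

$$\lambda_t/\sqrt{\beta_t}\ \text{ converges to some }\kappa\in[0,\infty],\tag{C1}$$

$$\sum_tm_t\exp\Big(-c\,\frac{\lambda_t^2+\beta_t}{m_t}\Big)<\infty\quad\text{for every }c>0.\tag{C2}$$

**Theorem 2 (Exact criterion).** *Let Assumptions 1 and 3 hold.*

*(a) Suppose (C1) and (C2) hold, and also (T) if $\kappa=0$. Then, for every initialization,*
$$\lim_{t\to\infty}\overline W_1(\eta_t,\eta^{\pi^\kappa})=0\quad\text{almost surely.}$$

*(b) Suppose $\liminf t\alpha_t>0$, and take the two-state MDP $\mathcal M_0$ of Section 5 with $\mu_x\equiv1/6$. If (C1) or (C2) fails, then almost surely $\eta_t$ has no limit. Moreover, $\mathcal M_0$ satisfies (T), and its laws $\eta^{\pi^\kappa}$, $\kappa\in[0,\infty]$, are pairwise distinct.*

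For the schedules covered by (b), the original conclusion $\eta_t\to\eta^{\pi^*}$ therefore holds on all admissible MDPs **if and only if** $\lambda_t/\sqrt{\beta_t}\to\infty$ and (C2) holds.

**Corollary 1 (Power laws).** *Under Assumptions 1 and 3, let $\alpha_t=h'(t+t_0)^{-b'}$ with $b'\in(1/2,1]$. Let $\lambda_t=\lambda_0(t+1)^{-p}$ with $\lambda_0>0$ and $p\in(0,\infty]$, where $p=\infty$ means $\lambda_t\equiv0$. The almost-sure behavior of $\eta_t$ is as follows.*

| | $b'>b$ | $b'\le b$ |
|---|---|---|
| $p<b/2$ | limit $\eta^{\pi^*}$ | limit $\eta^{\pi^*}$ |
| $p=b/2$ | limit $\eta^{\pi^\kappa}$, with $\kappa=\lambda_0/\sqrt h$ | no limit on $\mathcal M_0$ |
| $p>b/2$ | limit $\eta^{\pi^0}$, under (T) | no limit on $\mathcal M_0$ |

*Proof.* The ratio $(\lambda_t^2+\beta_t)/m_t$ grows polynomially if $p<b/2$ or $b'>b$. Otherwise it is bounded, while $\sum m_t=\infty$. □

**Corollary 2 (Linear auxiliary stepsize).** *Let Assumptions 1 and 3 hold with $b=1$.*

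*(i) If $t\lambda_t^2/\log\log t\to\infty$, then $\eta_t\to\eta^{\pi^*}$ almost surely. If this ratio is bounded and $\alpha_t=\beta_t$, there is almost surely no limit on $\mathcal M_0$.*

*(ii) If $\alpha_t\asymp1/(t\log t)$, then (C2) holds for every temperature. Hence $\sqrt t\lambda_t\to\infty$ suffices for the limit $\eta^{\pi^*}$. Under (T), every exponent $p\in(0,\infty]$ gives convergence.*

*Proof.* The summand in (C2) is increasing in $m_t$, and $m_t\le\beta_t$. Part (i) follows by comparison with $\sum t^{-1}(\log t)^{-c'}$, which is finite exactly when $c'>1$. In (ii), the summand is $O(t^{-1-c'})$ for some $c'>0$. □

**Condition (M) is not necessary even for the original limit.** Take $b<1$, $\lambda_t=\sqrt{\beta_t\log(t+2)}$, and the uniform behavior policy on $\mathcal M_0$. If (M) held, Theorem 1 would give convergence for $\alpha_t=\beta_t$, contradicting Theorem 2(b). So (M), which does not involve $\alpha_t$, fails. Yet every $b'>b$ gives $\eta_t\to\eta^{\pi^*}$.

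## 5 A TWO-STATE EXAMPLE

The MDP $\mathcal M_0$ has states $s_0,s_1$ and actions $1,2,3$. Every action leads to the other state. At $s_0$, action 1 pays 1 and the other actions pay 0. At $s_1$, actions 1 and 2 pay a Bernoulli$(1/2)$ reward, and action 3 pays $1/2$. All three actions are optimal at $s_1$, and (T) holds. The uniform behavior policy gives $\mu_x=1/6$, so for $b=1$ Assumption 3 requires $h(1-\gamma)>3$.

Lemma 9 shows that $\pi^\kappa(3\mid s_1)$ increases strictly with $\kappa$, and that

$$\pi^0(\cdot\mid s_1)=\big(\tfrac38,\tfrac38,\tfrac14\big),\qquad\pi^\infty(\cdot\mid s_1)=\big(\tfrac13,\tfrac13,\tfrac13\big).$$

Take $\lambda_t\equiv0$ and $b'>b$. The greedy weight $\pi_t(3\mid s_1)$ lies in $\{0,\frac13,\frac12,1\}$, and its running average tends to $\frac14$ by Lemma 8. The policy therefore does not converge, although the return laws do.

## 6 CONCLUSION

We determined which schedules make sampled DDVI converge and which optimal return law they select. The earlier matching condition lies within the regime $\kappa=\infty$. Outside that regime, sampling noise and a slower main update can replace the temperature.

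Several limitations remain. Necessity is a worst-case statement over MDPs and assumes $\liminf t\alpha_t>0$. We do not settle the case $\kappa=0$ without (T). Theorem 2 needs a power-law auxiliary stepsize and stable visit frequencies, which we have not established for $\varepsilon$-greedy behavior. All results are tabular and asymptotic.

## A CONVERGENCE PROOF FOR ARBITRARY STEPSIZES

The standard facts (F1)–(F7) are stated in Appendix D. Assumptions 1 and 2 hold throughout.

### A.1 Supporting lemmas

The *$x$-mass* of a time interval $I$ is $\sum_{j\in I}\alpha_j(x)$. For a real sequence $g$, put

$$[g]_x=\lim_{t\to\infty}\sup\Big\{\Big|\sum_{j\in I}\alpha_j(x)g_j\Big|:\ I\subset[t,\infty)\text{ an interval of $x$-mass at most }2\Big\}.$$

This quantity is subadditive and at most $2\limsup|g_j|$. Also, $|g|\le g'$ implies $[g]_x\le[g']_x$.

**Lemma 1 (Windows).** *$\operatorname{Av}^x_tg\to0$ if and only if $[g]_x=0$. In that case, uniformly over finite intervals $I$ as $\min I\to\infty$,*
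$$\Big|\sum_{j\in I}\alpha_j(x)g_j\Big|\le o(1)\Big(1+\sum_{j\in I}\alpha_j(x)\Big).$$

*Proof.* Write $a_t=\operatorname{Av}^x_tg$. The identity
$$\sum_{j=t}^{v-1}\alpha_j(x)g_j=a_v-a_t+\sum_{j=t}^{v-1}\alpha_j(x)a_j$$
gives the forward implication and the bound.

Conversely, let $[g]_x=0$ and let $[t,v)$ have mass at most 2. Unrolling the recursion gives
$$a_v=a_t\prod_{j=t}^{v-1}(1-\alpha_j(x))+\sum_{j=t}^{v-1}c_j\alpha_j(x)g_j,$$
with $c_j\in[0,1]$ nondecreasing. The sum is $o(1)$ by summation by parts. Cut time into intervals of mass in $[1,2]$. Across each, $|a_v|\le e^{-1}|a_t|+o(1)$. Hence $a_t\to0$ along the endpoints, and the last display covers the times between them. □

Write $\Lambda_j\eta=\Phi_{R_j}\eta(S_j',A_j')$.

**Lemma 2 (Pathwise criterion).** *On any sample path satisfying Assumption 2, and for any $\eta\in\Delta([0,H])^{\mathcal X}$, we have $\eta_t\to\eta$ if and only if $\operatorname{Av}^x_t(\Lambda_j\eta-\eta(x))\to0$ for all $x$.*

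*Proof.* Call these averages $Z_t(x)$, and put $D_t=\eta_t-\eta-Z_t$. Then
$$D_{t+1}(x)=(1-\alpha_t(x))D_t(x)+\alpha_t(x)(\Lambda_t\eta_t-\Lambda_t\eta).$$
Since $\|\Lambda_t\eta_t-\Lambda_t\eta\|\le\gamma\|\eta_t-\eta\|$ and $\sum_t\alpha_t(x)=\infty$,
$$\limsup\|D_t\|\le\gamma\limsup\|\eta_t-\eta\|.$$
If $\eta_t\to\eta$, then $D_t\to0$ and so $Z_t\to0$. If $Z_t\to0$, the two limits superior are equal and finite, so both vanish. □

**Lemma 3 (Averaged policies suffice).** *Fix a policy $\pi$ and put $\eta=\eta^\pi$. Suppose there are $\mathcal F_j$-measurable policies $\pi_j^-$ such that almost surely, for all $x$ and $s$,*
$$\operatorname{Av}^x_t\big\|((\pi_j-\pi_j^-)\eta)(s)\big\|\to0,\qquad\operatorname{Av}^x_t\big(((\pi_j^--\pi)\eta)(s)\big)\to0.$$
*Then $\eta_t\to\eta^\pi$ almost surely.*

*Proof.* When $X_j=x$,
$$\Lambda_j\eta-\eta(x)=N_j+\Phi_{R_j}((\pi_j-\pi_j^-)\eta)(S_j')+((\mathcal T^{\pi_j^-}-\mathcal T^\pi)\eta)(x),$$
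where
$$N_j=\big[\Lambda_j\eta-\Phi_{R_j}(\pi_j\eta)(S_j')\big]+\big[\Phi_{R_j}(\pi_j^-\eta)(S_j')-(\mathcal T^{\pi_j^-}\eta)(X_j)\big].$$
The second term averages to zero by the first hypothesis. The third is a fixed bounded linear image of $(\pi_j^--\pi)\eta$, so it averages to zero by the second hypothesis.

For each $z$, $N_j([0,z])$ has conditional mean zero given $\mathcal F_j$ and modulus at most 2. Thus $J_t=\int_0^H(\operatorname{Av}^x_tN)([0,z])^2dz$ satisfies
$$\mathbb E[J_{t+1}\mid\mathcal F_t]\le(1-\alpha_t(x))J_t+4H\alpha_t(x)^2.$$
By (F2), $\|\operatorname{Av}^x_tN\|\le\sqrt{HJ_t}\to0$. Lemma 2 applies. □

### A.2 Proof of Theorem 1

At each state, the $\ell_1$ distance between $\pi_j$ and $\operatorname{sm}_{\lambda_j}(Q^*)$ is at most $2g_j$. Moreover $\operatorname{sm}_{\lambda_j}(Q^*)\to\pi^*$. Hence $\|((\pi_j-\pi^*)\eta^{\pi^*})(s)\|\le2Hg_j+o(1)$. Apply Lemma 3 with $\pi_j^-=\pi=\pi^*$. □

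## B CONVERGENCE PROOF FOR PRESCRIBED SCHEDULES

From now on Assumption 3 holds. Constants $c,C>0$ may change between lines. Constants in almost-sure $O(\cdot)$ bounds may be random.

### B.1 The diffusion approximation

Put $\rho=(1-\gamma)\min_x\mu_x-\omega>0$. Since $PM$ is nonexpansive and $\mu_x\le1$, for $0\le\delta\le1$ we have

$$\|y+\delta F(y)-y'-\delta F(y')\|\le(1-\rho\delta)\|y-y'\|.\tag{2}$$

**Lemma 4 (The diffusion).**

*(a) Equation (1) has a unique invariant law with finite mean, and the law of $Y_u$ converges to it in $W_1$.*

*(b) Let $V_n$ be a 1-Lipschitz function of the path $Y|_{[n,n+1]}$ in the supremum norm. For deterministic, finitely supported $(c_n)$,*
$$\mathbb P\Big(\Big|\sum c_n(V_n-\mathbb EV_n)\Big|>z\Big)\le2\exp\Big(-\frac{z^2}{C\sum c_n^2}\Big).$$

*(c) The variables $Y_n^*=\sup_{[n,n+1]}\|Y_u\|$ have bounded means, and $Y_n^*=O(\sqrt{\log n})$ almost surely.*

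*(d) If $x$ is noisy and $x'\ne x$, then $\mathbb P(\bar Y(x)=\bar Y(x'))=0$.*

*Proof.* Since $F$ is Lipschitz, (1) is solvable for every continuous driving path and starting point. Let $D$ be the difference of two solutions, driven by $B+\int_0^\cdot g$ and by $B$. By (2), $F+\mathrm{id}$ is $(1-\rho)$-Lipschitz. Gronwall's inequality applied to $e^u\|D_u\|$ gives

$$\|D_u\|\le e^{-\rho u}\|D_0\|+C\int_0^ue^{-\rho(u-v)}\|g_v\|\,dv.\tag{3}$$

With $g=0$, the transition semigroup contracts $W_1$ by the factor $e^{-\rho u}$. Banach's fixed-point theorem gives (a).

With $D_0=0$, (3) gives
$$\sup_{[n,n+1]}\|D\|\le C\sum_{i\le n}e^{-\rho(n-i)}\|g\|_{L^2[i,i+1]}.$$
By Cauchy–Schwarz and Young's convolution inequality, the shift changes $\sum c_nV_n$ by at most $C(\sum c_n^2)^{1/2}\|g\|_{L^2}$. Now (F5) gives (b).

Gronwall's inequality gives $\mathbb EY_n^*\le C(1+\mathbb E\|Y_n\|)$, which is bounded by (a). Part (b) and Borel–Cantelli complete (c).

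For (d), run the diffusion in stationarity. Then $Y(x)-Y(x')$ is a continuous semimartingale whose quadratic variation is a positive multiple of time. By the occupation-density formula (Kallenberg, 2002), it spends zero Lebesgue time at 0. Take expectations and use stationarity. □

Extend $\beta_v=h(v+t_0)^{-b}$ to real $v\ge0$. Define
$$\tau(t)=\int_0^t\beta_v\,dv,\qquad y_t=\frac{q_t-Q^*}{\sqrt{\beta_t}},$$
and fix $\vartheta\in((b+\theta)/2,\,b)$.

**Lemma 5 (Strong approximation).** *On an extension of the probability space, there is a solution of (1) with $\|y_t-Y_{\tau(t)}\|\to0$ almost surely. The oscillation of $y_j$ over $t\le j\le t+2t^\vartheta$ also tends to zero almost surely.*

*Proof.* Throughout, $\varepsilon>0$ denotes a sufficiently small constant.

*Step 1: coupling the noise.* Label each environment sample by its pair $x$ and visit number. The labelled samples are independent, with laws $P_x^R\otimes P_x$. To see this, attach positive bounded functions of mean one to finitely many labels. The product over the labels revealed before time $t$ is a bounded martingale. Every label is eventually revealed, so the full product has mean one.

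The law of the iterated logarithm and Assumption 3 now give

$$\#\{j<t:X_j=x,\ S_j'=s'\}=\mu_xP(s'\mid x)\,t+O(t^\theta).\tag{4}$$

Let $\xi_j=R_j+\gamma V^*(S_j')-Q^*(X_j)$. By (F3), there are independent Brownian motions $W_x$ such that the first $n$ values of $\xi$ at $x$ sum to $\sigma_xW_x(n)+O(\log n)$. Put $\widetilde W_x(t)=W_x(\mu_xt)/\sqrt{\mu_x}$, and let $\mathbf e_x$ be the unit vector at $x$. The visit counts and (F4) give

$$\sum_{j<t}\xi_j\mathbf e_{X_j}=\Sigma\widetilde W(t)+O(t^{\theta/2}\log t).\tag{5}$$

Define a standard Brownian motion by $B_{\tau(t)}=\int_0^t\sqrt{\beta_v}\,d\widetilde W(v)$, and let it drive (1).

*Step 2: the rescaled recursion.* By (F1), eventually every maximizer of $q_t(s,\cdot)$ is optimal. From then on, $\max_aq_t(s,a)-V^*(s)=\sqrt{\beta_t}(My_t)(s)$. Also $\sqrt{\beta_t/\beta_{t+1}}=1+\omega\beta_t+\beta_tO(t^{-\varepsilon})$. Therefore

$$y_{t+1}=y_t+\beta_tF_t(y_t)+\sqrt{\beta_t}\,\xi_t\mathbf e_{X_t}+\beta_tO(t^{-\varepsilon})(1+\|y_t\|),\tag{6}$$

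where $F_t(y)=(\gamma(My)(S_t')-y(X_t))\mathbf e_{X_t}+\omega y$. The maps $F_t$ are uniformly Lipschitz and vanish at zero.

*Step 3: one block.* Let $t'=t+\lceil t^\vartheta\rceil$ and $\delta=\tau(t')-\tau(t)\asymp t^{\vartheta-b}$. For $t\le v\le t'$, integrating the monotone function $\sqrt\beta$ by parts against (5) gives
$$\sum_{j=t}^{v-1}\sqrt{\beta_j}\,\xi_j\mathbf e_{X_j}=\Sigma(B_{\tau(v)}-B_{\tau(t)})+O(t^{(\theta-b)/2}\log t).$$
The error is $\delta O(t^{-\varepsilon})$ by the choice of $\vartheta$. The Brownian term is $O(\sqrt\delta\log t)$, by (F4) and integration by parts. Gronwall's inequality in (6) then gives

$$\max_{t\le v\le t'}\|y_v-y_t\|=O(t^{-\varepsilon})(1+\|y_t\|).\tag{7}$$

The analogous bound holds for $Y$ on $[\tau(t),\tau(t')]$.

On the block, $\beta_j=\frac{\delta}{t'-t}(1+O(t^{\vartheta-1}))$. By (4), the frequency of $(x,s')$ is $\mu_xP(s'\mid x)+O(t^{\theta-\vartheta})$. Sum (6), using (7) to replace $F_j(y_j)$ by $F_j(y_t)$. This yields
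$$y_{t'}=y_t+\delta F(y_t)+\Sigma(B_{\tau(t')}-B_{\tau(t)})+\delta O(t^{-\varepsilon})(1+\|y_t\|).$$
Integrating (1) gives the same expansion for $Y_{\tau(\cdot)}$.

*Step 4: contraction.* Put $d_t=\|y_t-Y_{\tau(t)}\|$. Lemma 4(c) gives $\|Y_{\tau(t)}\|=O(\log t)$. By (2), for large $t$,
$$d_{t'}\le(1-\rho\delta)d_t+\delta O(t^{-\varepsilon})(d_t+\log t)\le(1-\rho\delta/2)d_t+o(\delta).$$
Along consecutive blocks $\sum\delta=\infty$, so $d_t\to0$ at their endpoints. Bound (7) and its analogue for $Y$ give both claims at all times. □

### B.2 Averages of the reference policy

Put $k_t=\lambda_t/\sqrt{\beta_t}$ and $w_t=m_t/\beta_t\le1$. The summand of (C2) equals $\beta_tw_t\exp(-c(1+k_t^2)/w_t)$. By Assumption 3, for each $C_0$ there is $C$ such that, for large $t$ and $t\le j\le C_0t$,

$$\frac{\alpha_j}{\alpha_t},\ \frac{\beta_j}{\beta_t},\ \frac{w_j}{w_t}\in[1/C,C],\qquad k_j\le Ck_t.\tag{8}$$

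Define the *epoch* $E_n=\{t:n\le\tau(t)<n+1\}$, with first time $T_n$. For large $n$ we have $T_{n+1}\le CT_n$, $|E_n|\asymp T_n^b$ and $\sum_{E_n}\beta_t\asymp1$. Put
$$\bar w_n=w_{T_{n+1}},\qquad\ell_n=(1+k_{T_{n+1}}^2)^{-1/2},\qquad v_n=\bar w_n\ell_n^2.$$
We call $\bar w_n$ the *weight* of the epoch. By (8) and the visit counts, the $x$-mass of $E_n$ is eventually comparable to $\alpha_{T_{n+1}}/\beta_{T_{n+1}}$. In particular, it is at least $c\bar w_n$.

The weights have infinite sum. Indeed, either $m_t=\alpha_t$ eventually, or (8) gives $\bar w_n\ge c$ infinitely often. Given $\varepsilon\in(0,1)$, split the epochs into consecutive *groups* $\mathcal G_i$, closing each group as soon as its weight reaches $\varepsilon$.

**Lemma 6 (Concentration on groups).** *Assume (C2). Then $v_n\to0$. If the $V_n$ are uniformly Lipschitz functions of $Y|_{[n,n+1]}$, then almost surely*
$$\sum_{n\in\mathcal G_i}\bar w_n\ell_n(V_n-\mathbb EV_n)\to0\qquad(i\to\infty).$$

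*Proof.* Use (8) to bound the terms of (C2) on $E_{n+1}$ from below. This gives $\sum_n\bar w_ne^{-c/v_n}<\infty$ for all $c>0$. Since $v_n\le\bar w_n$, it follows that $v_n\to0$.

Let $\bar v_i$ be the $\bar w$-weighted mean of $v_n$ over $\mathcal G_i$. The function $v\mapsto ve^{-c/v}$ is convex on $(0,\infty)$. Using $e^{-z}\le1/z$, Jensen's inequality and $v_n\le1$, we get
$$c\,e^{-2c/\bar v_i}\le\bar v_ie^{-c/\bar v_i}\le\varepsilon^{-1}\sum_{n\in\mathcal G_i}\bar w_ne^{-c/v_n}.$$
So $\sum_ie^{-c/\bar v_i}<\infty$ for every $c>0$. Each group has weight at most 2, hence $\sum_{\mathcal G_i}(\bar w_n\ell_n)^2\le2\bar v_i$. Lemma 4(b) and Borel–Cantelli finish the proof. □

**Lemma 7 (Ergodic averages on late windows).** *Assume (C2). Each statement below holds almost surely for every $x$.*

*(a) For $K\ge1$, $\big[1\{k_j\ge K\}(1+\|y_j\|)/k_j\big]_x\le C/K$, with $C$ independent of $K$.*

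*(b) Let $f$ be bounded and Lipschitz on $\mathbb R^{\mathcal X}\times[0,\infty)$, with $f(y,k)=0$ for $k\ge K'$. Then $\big[f(y_j,k_j)-\mathbb Ef(\bar Y,k_j)\big]_x=0$.*

*Proof.* Let $I$ be a late interval of $x$-mass at most 2. The epochs meeting $I$ have total weight at most $C$, because all but two lie inside $I$. Hence $I$ meets at most $C/\varepsilon$ groups.

(a) Take $\varepsilon=1/2$. The $x$-mass of $I\cap E_n$ is at most $\min\{2,C\alpha_{T_{n+1}}/\beta_{T_{n+1}}\}\le C\bar w_n$. For $j\in E_n$, (8) and Lemma 5 give
$$1\{k_j\ge K\}\frac{1+\|y_j\|}{k_j}\le C\ell_nV_n,\qquad V_n=\min\Big\{1,\frac1{K\ell_n}\Big\}(2+Y_n^*).$$
By Lemma 4(c), $\ell_n\mathbb EV_n\le C/K$. By Lemma 6, each group therefore contributes at most $C/K+o(1)$.

(b) Subtracting $\mathbb Ef(\bar Y,k)$ preserves the hypotheses, so assume this mean is zero. Call an epoch *active* if it contains a time with $k_j<K'$. Other epochs contribute nothing. On active epochs, (8) gives $\ell_n\ge c$. Since $v_n\to0$, along active epochs $\bar w_n\to0$, and so $\sum_{E_n}\alpha_j\le C\bar w_n$. We claim that along them

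$$\sum_{j\in E_n}\alpha_j(x)f(y_j,k_j)=\mu_x\sum_{j\in E_n}\alpha_jf(Y_{\tau(j)},k_j)+o(\bar w_n).\tag{9}$$

Cut $E_n$ into $L_n\to\infty$ blocks with lengths between $T_n^\vartheta$ and $2T_n^\vartheta$. Uniformly over these blocks:

- $\alpha_j$ is constant up to a factor $1+o(1)$;
- the frequency of $x$ is $\mu_x+o(1)$;
- $y_j$ and $Y_{\tau(j)}$ stay within $o(1)$ of a single point, by Lemma 5.

It remains to freeze $k_j$, which enters only through $\min(k_j,K')$. Since $\lambda_j$ is nonincreasing, this sequence rises by at most $CK'/j$ per step. Its total variation on $E_n$ is therefore at most $CK'$. Each block has $\sum\alpha_j=O(\bar w_n/L_n)$, so freezing it on every block costs $O(\bar w_n/L_n)$ in total. This proves (9).

Write the main term on the right of (9) as $\bar w_n\ell_nV_n$, with $V_n=0$ on inactive epochs. The $V_n$ are uniformly Lipschitz, and $\mathbb EV_n\to0$ by Lemma 4(a). By Lemma 6, each group contained in $I$ contributes $o(1)$. At most two other groups meet $I$, and the active epochs of each have weight at most $\varepsilon+o(1)$. Thus $[f(y_j,k_j)]_x\le C\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence. □

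From now on, $\pi_j^-=\operatorname{sm}_{\lambda_j}(q_j)$.

**Lemma 8 (Policy averages).** *Assume (C2). Suppose that $a$ is suboptimal at $s$, or $(s,a)$ is noisy, or $\liminf k_j>0$. Then almost surely, for every $x$,*
$$\big[\pi_j^-(a\mid s)-\pi^{k_j}(a\mid s)\big]_x=0,\qquad\big[\,|\pi_j(a\mid s)-\pi_j^-(a\mid s)|\,\big]_x=0.$$

*Proof.* The probabilities of suboptimal actions tend to zero, by (F1) and $\lambda_j\to0$. So let $a$ be optimal. Let $g_a(y,k)$ be its weight in $\operatorname{sm}_k((y(s,a'))_{a'\in\mathcal A^*(s)})$. Then
$$\pi_j^-(a\mid s)=g_a(y_j,k_j)+o(1),\qquad\pi_j(a\mid s)=g_a(\hat y_j,k_j)+o(1),$$
where $\hat y_j=(\hat q_j-Q^*)/\sqrt{\beta_j}$ satisfies $\|\hat y_j-y_j\|\le H\sqrt{\beta_j}$.

If $\liminf k_j>0$, put $d(y,k)=k$. Otherwise put
$$d(y,k)=\min_{a'\in\mathcal A^*(s)\setminus\{a\}}|y(s,a)-y(s,a')|,$$
with $\min\emptyset=\infty$. In either case, the partial derivatives of $g_a$ are $O(1/\delta)$ on $\{d\ge\delta,\ k>0\}$. Indeed, writing $z=|y(s,a)-y(s,a')|$, they are sums over $a'\ne a$ of terms $\pm g_ag_{a'}/k$ or $\pm g_ag_{a'}z/k^2$, and $g_ag_{a'}\le e^{-z/k}$.

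Let $\psi=\min\{1,(d/\delta-1)_+\}$. Let $\chi(k)\in[0,1]$ be Lipschitz, equal to 1 on $[0,K]$ and to 0 on $[2K,\infty)$. Both $f=\chi\psi g_a$ and $f_1=\chi(1-\psi)$ satisfy the hypotheses of Lemma 7(b); the Lipschitz bound extends to $k=0$ by continuity in $k$. Moreover,
$$g_a=f+\frac{1-\chi}{|\mathcal A^*(s)|}+r,\qquad|r(y,k)|\le f_1(y,k)+C\,1\{k\ge K\}\frac{\|y\|}{k}.$$
By Lemma 7, the three sequences $|r(y_j,k_j)|$, $|r(\hat y_j,k_j)|$ and $\mathbb E|r(\bar Y,k_j)|$ each have $[\,\cdot\,]_x$ at most
$$2\limsup_j\mathbb P\big(d(\bar Y,k_j)\le2\delta\big)+C/K.$$
This tends to zero as $\delta\downarrow0$ and $K\to\infty$, by $\liminf k_j>0$ or by Lemma 4(d). Finally, Lemma 7(b) applies to $f$, and $f(\hat y_j,k_j)-f(y_j,k_j)\to0$. Both claims follow by subadditivity. □

### B.3 Proof of Theorem 2(a)

Put $\eta=\eta^{\pi^\kappa}$. For any policies $p,p'$ and any law $\zeta_s$,
$$((p-p')\eta)(s)=\sum_a(p-p')(a\mid s)\,\big(\eta(s,a)-\zeta_s\big).$$
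If $\kappa>0$, Lemma 8 covers every action. If $\kappa=0$, use (T) to choose $\zeta_s$ as the common law of the noiseless optimal actions, when there are any. Lemma 8 then covers every nonzero term.

By (C1), $\pi^{k_j}\to\pi^\kappa$. Lemmas 1 and 8 therefore verify both hypotheses of Lemma 3 with $\pi=\pi^\kappa$. □

## C NON-CONVERGENCE PROOF

### C.1 Supporting lemmas

We work on $\mathcal M_0$ and write $x_0=(s_0,1)$. For $a=1,2$, put $U^a=Y(s_1,a)-Y(s_1,3)$. The terms involving $s_0$ cancel in (1), leaving independent Ornstein–Uhlenbeck processes:
$$dU^a=-\rho_0U^a\,du+\varsigma\,dB(s_1,a),\qquad\rho_0=\tfrac16-\omega>0,\qquad\varsigma^2=\tfrac1{24}.$$
Let $f_t=\pi_t(3\mid s_1)$. By Lemma 5, $f_t$ is the last weight of

$$\operatorname{sm}_{k_t}\big(U^1_{\tau(t)}+o(1),\ U^2_{\tau(t)}+o(1),\ 0\big).\tag{10}$$

**Lemma 9 (Distinct limits).** *The function $\varphi(\kappa)=\pi^\kappa(3\mid s_1)$ increases strictly from $1/4$ to $1/3$ on $[0,\infty]$. The laws $\eta^{\pi^\kappa}$ are pairwise distinct.*

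*Proof.* For $0<\kappa<\infty$,
$$\varphi(\kappa)=\mathbb E\big(1+e^{G_1/\kappa}+e^{G_2/\kappa}\big)^{-1},$$
where $G_1,G_2$ are i.i.d. nondegenerate centered Gaussians. For $D>1$,
$$\frac1{D+e^z}+\frac1{D+e^{-z}}=\frac{2D+2\cosh z}{D^2+1+2D\cosh z}.$$
This decreases strictly in $|z|$, because its derivative in $\cosh z$ has the sign of $1-D^2$. After averaging over the signs of $G_1$ and $G_2$, the integrand thus decreases strictly in each $|G_a|/\kappa$. The endpoint values are $\mathbb P(G_1<0,G_2<0)=1/4$ and $1/3$.

The rewards along a trajectory from $x_0$ are independent. Summing their variances shows that $\eta^{\pi^\kappa}(x_0)$ has variance $\gamma^2(1-\varphi(\kappa))/(4(1-\gamma^4))$, which determines $\kappa$. □

**Lemma 10 (Convergence forces stable window means).** *Almost surely on the event that $\eta_t$ converges, there is a number $L$ with the following property. If intervals $I_i$ have $\min I_i\to\infty$ and $x_0$-masses bounded away from zero, then the $\alpha_j(x_0)$-weighted means of $f_j$ over $I_i$ tend to $L$.*

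*Proof.* Apply (F2) to the squared running averages of the martingale differences
$$1\{A_j'=a\}-\pi_j(a\mid S_j'),\qquad1\{R_j=r\}-P^R_{X_j}(\{r\}),\quad r\in\{0,\tfrac12,1\}.$$
Almost surely, all these averages tend to zero at every $x$. Also $\pi_j(1\mid s_0)\to1$.

Suppose $\eta_t\to\eta$ on such a path. Lemma 2 at $(s_1,a)$ gives
$$\eta(s_1,a)=\sum_rP^R_{s_1,a}(\{r\})\,\Phi_r\eta(s_0,1).$$
Hence $\eta(s_1,1)=\eta(s_1,2)\ne\eta(s_1,3)$, since the variances differ by $1/4$. At visits to $x_0$ we therefore have $\Lambda_j\eta=\zeta+1\{A_j'=3\}(\zeta'-\zeta)$ for two laws $\zeta\ne\zeta'$. Lemma 2 forces $\operatorname{Av}^{x_0}_t1\{A_j'=3\}$ to converge to some $L$. Then $\operatorname{Av}^{x_0}_t(f-L)\to0$, and Lemma 1 applies. □

### C.2 Proof of Theorem 2(b)

By Lemma 9, only non-convergence remains to be shown.

**Case 1: (C2) holds and (C1) fails.** Choose $\liminf k_t<k'<k''<\limsup k_t$. For large $t\le j\le(1+\varepsilon)t$, monotonicity of the temperature gives $k_j\le(1+\varepsilon)k_t$. So, for small fixed $\varepsilon$, there are arbitrarily late intervals $[t,(1+\varepsilon)t]$ on which $k_j\le k'$. There are also arbitrarily late intervals $[t/(1+\varepsilon),t]$ on which $k_j\ge k''$. Their $x_0$-masses are bounded away from zero, by $\alpha_j\ge c/j$ and the visit counts.

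Lemma 8 for the noisy actions 1 and 2 gives $[f_j-\varphi(k_j)]_{x_0}=0$. On the event of convergence, Lemmas 1, 9 and 10 would give $L\le\varphi(k')<\varphi(k'')\le L$. That event is therefore null.

**Case 2: (C2) fails.** Fix $K\ge1$ and $\varepsilon\in(0,1)$. The constants below depend on neither.

*Step 1: windows.* We have $c/t\le m_t\to0$. Cut the late times into intervals $I_i=[n_i,n_{i+1})$ with $\sum_{I_i}m_t\in[\varepsilon,2\varepsilon]$. Then $n_{i+1}\le Cn_i$, so (8) applies across neighboring intervals.

Write $\tilde w_i=w_{n_i}$ and $\tilde k_i=k_{n_i}$. The $\tau$-lengths of $I_i$ and $I_{i+1}$ are within a factor $C$ of $\varepsilon/\tilde w_i$. Since $|I_i|\ge c\varepsilon n_i^b$ and $b>\theta$, the $x_0$-mass of $I_i$ is eventually at least $c\varepsilon$.

On $I_{i-1}$ we have $w_t\le C\tilde w_i$ and $k_t\ge\tilde k_i/C$. The failure of (C2) thus gives $c_1>0$, independent of $K$ and $\varepsilon$, such that

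$$\sum_i\exp\big(-c_1(1+\tilde k_i^2)/\tilde w_i\big)=\infty.\tag{11}$$

*Step 2: excursion probabilities.* For $u\ge\tau(n_i)$, let
$$\widetilde U_u=U_u-e^{-\rho_0(u-\tau(n_i))}U_{\tau(n_i)}.$$
This is the Ornstein–Uhlenbeck pair restarted from zero, and it is independent of the Brownian past at $\tau(n_i)$. Put $z_i=K+1+\varepsilon\tilde k_i$. Let $\Omega_i^\pm$ be the event that $\pm\widetilde U^a\ge z_i$ throughout $[\tau(n_{i+1}),\tau(n_{i+2})]$ for both $a$. By symmetry, the two events have the same probability $p_i$.

Let the path $\phi$ rise linearly from 0 to $z_i+1$ on $[\tau(n_i),\tau(n_{i+1})]$, and stay constant until $\tau(n_{i+2})$. Its squared Cameron–Martin norm for $\widetilde U^a$ is
$$\varsigma^{-2}\int(\phi'+\rho_0\phi)^2\le C(K^2+\varepsilon^2\tilde k_i^2)\Big(\frac1\varepsilon+\frac\varepsilon{\tilde w_i}\Big).$$
The probability that $|\widetilde U^a|\le1$ for a duration $T$ is at least $e^{-C(1+T)}$. Indeed, from any point of $[-\frac12,\frac12]$, with probability bounded below the process stays in $[-1,1]$ for unit time and ends in $[-\frac12,\frac12]$.

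The event $\Omega_i^+$ occurs if both coordinates stay within 1 of $\phi$. By (F6), independence of the coordinates, and $\tilde w_i\le1$,
$$-\log p_i\le\frac{CK^2}{\varepsilon}+CK^2\varepsilon\,\frac{1+\tilde k_i^2}{\tilde w_i}.$$
Choose $\varepsilon$ with $CK^2\varepsilon\le c_1$. Then $\sum p_i=\infty$ by (11). From now on, restrict $i$ to a parity class on which this sum diverges.

*Step 3: the excursions recur.* Let $\Omega_i^0=\{\|U_{\tau(n_i)}\|\le K\}$ and $\delta_K=\sup_u\mathbb P(\|U_u\|>K)$. Put $\Gamma=\sum_ip_i1_{\Omega_i^0}$. For each $N$,
$$N\ge\mathbb E[\Gamma\,1\{\Gamma\le N\}]\ge\sum_ip_i\big(\mathbb P(\Gamma\le N)-\delta_K\big)_+.$$
Hence $\mathbb P(\Gamma<\infty)\le\delta_K$.

The event $\Omega_i^0\cap\Omega_i^\pm$ is determined by time $\tau(n_{i+2})$. Its conditional probability at time $\tau(n_i)$ is $p_i1_{\Omega_i^0}$. By (F7), almost surely on $\{\Gamma=\infty\}$ it occurs infinitely often, for each sign.

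*Step 4: contradiction.* On $\Omega_i^0\cap\Omega_i^\pm$, for $t\in I_{i+1}$ and $a=1,2$,
$$\pm U^a_{\tau(t)}\ge1+\varepsilon\tilde k_i\ge1+\varepsilon k_t/C.$$
By (10), for large $i$ the two signs give, respectively,
$$f_t\le\frac1{1+2e^{\varepsilon/C}}<\frac13,\qquad f_t\ge\frac1{1+2e^{-\varepsilon/C}}>\frac13$$
throughout $I_{i+1}$. These bounds also hold when $k_t=0$, since $f_t$ is then 0 or 1. No $L$ as in Lemma 10 can exist when both occur infinitely often.

Thus $\mathbb P(\eta_t\text{ converges})\le\delta_K$. The centered Gaussian vectors $U_u$ have bounded variances, so $\delta_K\to0$ as $K\to\infty$. □

## D TECHNICAL FACTS

**(F1)** Under Assumptions 1 and 2, $q_t\to Q^*$ almost surely (Tsitsiklis, 1994).

**(F2)** Let $J_t\ge0$ and $a_t\in[0,1]$ be adapted, with $\sum a_t=\infty$ and $\sum a_t^2<\infty$ almost surely. If $\mathbb E[J_{t+1}\mid\mathcal F_t]\le(1-a_t)J_t+Ca_t^2$, then $J_t\to0$ almost surely. Indeed, by Robbins & Siegmund (1971), $J_t$ converges and $\sum a_tJ_t<\infty$.

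**(F3)** For bounded, centered i.i.d. variables of variance $\sigma^2$, an extension of the probability space carries a Brownian motion $W$ such that the $n$th partial sum is $\sigma W(n)+O(\log n)$ almost surely (Komlós et al., 1976).

**(F4)** Almost surely, as $T\to\infty$, the increments of a Brownian motion over subintervals of $[0,T]$ of length at most $\ell$ are $O(\sqrt\ell\log T)$, uniformly in $1\le\ell\le T$. This follows from the reflection principle, a union bound over integer endpoints, and Borel–Cantelli.

**(F5)** Suppose a measurable functional $\Psi$ of Brownian motion satisfies $|\Psi(B+\int_0^\cdot g)-\Psi(B)|\le L\|g\|_{L^2}$ for all paths and all $g\in L^2$. Then $\mathbb P(|\Psi-\mathbb E\Psi|>z)\le2e^{-cz^2/L^2}$ for a universal $c>0$ (Gaussian concentration; Bogachev, 1998).

**(F6)** For a centered Gaussian measure $\nu$, a symmetric measurable set $A$, and a Cameron–Martin vector $\phi$, we have $\nu(A+\phi)\ge e^{-\|\phi\|_{\mathrm{CM}}^2/2}\nu(A)$. This follows from the Cameron–Martin formula (Bogachev, 1998) and $\cosh\ge1$.

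**(F7)** If $\Omega_i\in\mathcal H_{i+1}$ for a filtration $(\mathcal H_i)$, then almost surely $\Omega_i$ occurs infinitely often exactly when $\sum_i\mathbb P(\Omega_i\mid\mathcal H_i)=\infty$ (Lévy's Borel–Cantelli lemma; Kallenberg, 2002).
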